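# Dimension-Free Reverse Jensen Inequalities with Applications to Certified Log-Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

In variational inference, Jensen's gap for the logarithm is the distance between the log-likelihood and the evidence lower bound. The usual upper bounds on this gap involve expectations that a finite sample cannot certify. We prove that the gap is controlled, in every dimension, by the spread of the log importance weights. Suppose that the posterior is $\alpha$-strongly log-concave and that the negative log-density of the proposal has Hessian at most $\kappa\alpha I$, where $\kappa\ge1$. Then the gap is at most $\kappa/2$ times the variance of the log-weight, and this constant is sharp. We also prove an anti-concentration inequality of optimal order, by which ten importance weights give a valid upper confidence bound on the log-likelihood. Both inequalities extend to non-log-concave posteriors that satisfy a log-Sobolev inequality and a Hessian lower bound. For the optimal Gaussian proposal and any log-concave posterior, the variance bound holds with the universal constant $3/2$. As a by-product, we extend the Gaussian tail bound of Eldan, Lee and Lehec to all log-smooth measures satisfying a log-Sobolev inequality.

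## 1 Introduction

For a positive random variable $X$, Jensen's inequality [1] says that the quantity
$$\mathcal{JG}(-\log,X)=\log \mathbb E X-\mathbb E\log X \tag{1}$$
is nonnegative. In a latent variable model, one takes the importance weight $X=p(x,Z)/q(Z)$, where $Z$ is drawn from a proposal $q$. Then $\log\mathbb EX$ is the log-likelihood, $\mathbb E\log X$ is the evidence lower bound (ELBO), and (1) is the variational gap.

Bounding the log-likelihood from above is much harder than bounding it from below, because $\mathbb EX$ may be dominated by values that no sample has produced. Struski et al. [2] and Mazur et al. [3] bound (1) using moments of $X$ and $1/X$. These bounds are rigorous for exact moments, but their sample versions carry no guarantee. The method of [3] works best when $X$ is nearly log-normal. For an exactly log-normal $X$, the gap equals $\frac12\operatorname{var}(\log X)$.

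We show that this identity survives as an inequality under curvature assumptions, with no assumption on the law of $X$ and no dependence on the latent dimension. If $\kappa\ge1$ bounds the ratio of the largest curvature of the proposal to the smallest curvature of the posterior, then
$$\mathcal{JG}(-\log,X)\le \frac{\kappa}{2}\operatorname{var}(\log X).$$
The proposal need not be Gaussian or log-concave. Since a variance cannot be certified from a sample either, we also prove that $\log X$ cannot concentrate in a short interval far below $\log \mathbb EX$. It follows that, with probability above $0.98$, ten independent weights satisfy
$$\log \mathbb EX\le \max_i\log X_i+144\,\kappa\,\max\Big\{1,\ \max_i\log X_i-\min_i\log X_i\Big\}^2 .$$
We then remove the assumption of log-concavity, remove $\kappa$ for Gaussian variational inference, and obtain confidence intervals that shrink to the true likelihood.

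## 2 Related Work

Moment bounds on the log-likelihood include the $\chi$ upper bound [4] and those of [2,3]. Huggins et al. [5] convert such bounds into guarantees on posterior error. Averaging the weights gives a lower confidence bound [6]. An upper confidence bound is available when an exact posterior sample is supplied [7]. Chatterjee and Diaconis [8] show that the empirical variance of the weights is unreliable as a convergence diagnostic. Without a good proposal, estimating the normalizing constant of a log-concave density takes a number of evaluations that grows polynomially with the dimension [9,10].

Half the variance of the log-weight is widely used as an approximation of the gap and as a training loss [11,12,13]. It is usually justified by an expansion around a perfect proposal. For convex functions of a Gaussian vector, Paouris and Valettas [14] proved a deviation inequality governed by the variance. A convexity theorem of Chen [15] yields our variance bound when $q$ is Gaussian and $\kappa=1$. That case requires a proposal at least as wide as the posterior, whereas variational proposals are typically narrower. Katsevich and Rigollet [16] analyze Gaussian variational inference for large data sets.

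The closest predecessor of our anti-concentration bound is the solution of the Gaussian case of Talagrand's convolution conjecture by Eldan and Lee [17], sharpened by Lehec [18]. They perturb a stochastic process towards a Gaussian reference measure. Some non-Gaussian measures on the line are treated in [19]. We keep the idea of perturbing towards the reference measure, but we perturb along an optimal transport map. Our tools are Caffarelli's contraction theorem [20,21] and the convexity arguments of McCann [22] and Cordero-Erausquin [23]. The extension beyond log-concavity uses the Gaussian conditioning that underlies the proximal sampler [24].

## 3 Theory

Throughout, $U,V\colon\mathbb R^d\to\mathbb R$ are smooth, $q=e^{-V}$ is a probability density with finite second moment, and $e^{-U}$ is integrable. In applications, $e^{-U(z)}=p(x,z)$. For $Z\sim q$, put
$$X=e^{V(Z)-U(Z)},\qquad \pi=\frac{e^{-U}}{\mathbb EX},\qquad D=\log\frac q\pi,\qquad \sigma^2=\operatorname{var}(\log X).$$
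Then $\pi$ is the posterior, $D(Z)=\log\mathbb EX-\log X$, and
$$\mathcal{JG}(-\log,X)=\mathbb E D(Z)=\mathrm{KL}(q\|\pi).$$
We usually omit the argument $Z$. We set $\sigma^2=\infty$ if $\log X\notin L^2$, and assume $\sigma^2<\infty$ when proving bounds that involve it.

### 3.1 Bounds for Strongly Log-Concave Posteriors

We start with the main result.

**Theorem 1.** *Suppose that $\nabla^2V\preceq\beta I$ and $\nabla^2U\succeq\alpha I$ with $\alpha>0$, and let $\kappa=\max\{1,\beta/\alpha\}$. Then*
$$\mathcal{JG}(-\log,X)\le\frac\kappa2\,\sigma^2. \tag{2}$$
*Moreover, for all $s>0$ and $\ell\ge1$,*
$$P\big(s\le \log\mathbb EX-\log X\le s+\ell\big)\le 6\,\ell\sqrt{\kappa/s}. \tag{3}$$

*Proof.* Increasing $\beta$ if necessary, we assume that $\beta=\kappa\alpha$.

*Step 1: a transport field.* Let $T$ be the Brenier map, that is, the gradient of a convex function that pushes $q$ forward to $\pi$. Caffarelli's theorem ([20]; see [21] for this form) states that, under our Hessian bounds, $T$ is $\sqrt{\beta/\alpha}$-Lipschitz. By [22], almost everywhere,
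$$q(z)=\pi(T(z))\det\nabla T(z). \tag{4}$$
Thus the symmetric matrix $\nabla T$ has eigenvalues $t_1,\dots,t_d\in(0,\sqrt\kappa]$ almost everywhere. Define
$$v(z)=T(z)-z,\qquad \xi=\langle\nabla V,v\rangle-\operatorname{div}v,\qquad H=\beta|v|^2+\|\nabla v\|_F^2 .$$
The field $v$ is $\sqrt\kappa$-Lipschitz, so $\mathbb EH<\infty$. We claim that
$$-\langle\nabla D,v\rangle\ge D+\xi+\frac H{2\kappa}\quad\text{almost everywhere}, \tag{5}$$
$$\mathbb E\exp\Big(\lambda\xi-\frac{\lambda^2H}{2(1-|\lambda|\sqrt\kappa)}\Big)\le1\quad\text{for }|\lambda|<\kappa^{-1/2}, \tag{6}$$
$$\mathbb E\exp\Big(\frac H{8\kappa}-\frac D2\Big)\le1. \tag{7}$$
For $u>-1$, the identity $u-\log(1+u)=\int_0^u r(1+r)^{-1}dr$ gives
$$\frac{u^2}{2\max\{1,1+u\}}\le u-\log(1+u)\le\frac{u^2}{2\min\{1,1+u\}}. \tag{8}$$

To prove (5), rewrite (4) as $D=U-U\circ T+\log\det\nabla T$. Strong convexity and (8) give
$$U-U\circ T\le-\langle\nabla U,v\rangle-\frac\alpha2|v|^2,\qquad \log\det\nabla T\le\operatorname{div}v-\frac{\|\nabla v\|_F^2}{2\kappa}.$$
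Adding these inequalities and substituting $\nabla U=\nabla D+\nabla V$ proves (5).

To prove (6), note that $S(z)=z-\lambda v(z)$ is Lipschitz and injective, with positive Jacobian determinant. Hence $\int q(S(z))\det\nabla S(z)\,dz\le1$. The bound on $\nabla^2V$ and (8) give
$$\log\frac{q\circ S}{q}\ge\lambda\langle\nabla V,v\rangle-\frac{\beta\lambda^2}2|v|^2,\qquad
\log\det\nabla S\ge-\lambda\operatorname{div}v-\frac{\lambda^2\|\nabla v\|_F^2}{2(1-|\lambda|\sqrt\kappa)},$$
and (6) follows.

To prove (7), take instead $S(z)=(z+T(z))/2$. This map is injective because $T$ is monotone, so $\int\pi(S(z))\det\nabla S(z)\,dz\le1$. Strong convexity gives
$$\log(\pi\circ S)\ge\tfrac12\log\pi+\tfrac12\log(\pi\circ T)+\tfrac\alpha8|v|^2 .$$
For each eigenvalue we have
$$\log\frac{1+t_i}{2}-\frac12\log t_i=-\frac12\log\Big(1-\frac{(t_i-1)^2}{(t_i+1)^2}\Big)\ge\frac{(t_i-1)^2}{8\kappa}.$$
Together with (4), these show that
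$$\log\big((\pi\circ S)\det\nabla S\big)\ge\tfrac12\log\pi+\tfrac12\log q+\frac H{8\kappa}=\log q-\frac D2+\frac H{8\kappa},$$
which proves (7).

*Step 2: moments of $\xi$.* Write $c_\lambda=1/(2(1-|\lambda|\sqrt\kappa))$. Averaging (6) over $\pm\lambda$ and using $\cosh u\ge1+u^2/2$, we get
$$\frac{\lambda^2}2\,\mathbb E\big\{\xi^2e^{-c_\lambda\lambda^2H}\big\}\le\mathbb E\big\{1-e^{-c_\lambda\lambda^2H}\big\}\le c_\lambda\lambda^2\,\mathbb EH .$$
Letting $\lambda\to0$, Fatou's lemma gives $\mathbb E\xi^2\le\mathbb EH$. Jensen's inequality applied to (6) gives $\lambda\mathbb E\xi\le c_\lambda\lambda^2\mathbb EH$ for small $\lambda$ of both signs. Therefore
$$\mathbb E\xi=0,\qquad\mathbb E\xi^2\le\mathbb EH. \tag{9}$$

*Step 3: integration by parts.* Let $\Psi\colon\mathbb R\to\mathbb R$ be continuous, nonincreasing and piecewise linear with finitely many pieces. Let $\psi=-\Psi'$, with any nonnegative values at the breakpoints. Suppose that $\Psi(D)\in L^2(q)$ and $\psi(D)D\in L^1(q)$. We claim that
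$$\mathbb E\Big\{\psi(D)\Big(D+\frac H{2\kappa}\Big)\Big\}\le\mathbb E\big\{(\Psi(D)-\psi(D))\,\xi\big\}. \tag{10}$$

Since $\nabla D=0$ almost everywhere on each level set of $D$, the chain rule $\nabla\Psi(D)=-\psi(D)\nabla D$ holds almost everywhere. Take smooth, compactly supported functions $0\le\chi_j\le1$ with $\chi_j\to1$ pointwise and $\sup|\nabla\chi_j|\to0$. The field $\chi_j\Psi(D)\,q\,v$ is Lipschitz with compact support, so its divergence has integral zero. This means that
$$\mathbb E\{-\chi_j\psi(D)\langle\nabla D,v\rangle\}=\mathbb E\{\chi_j\Psi(D)\xi\}-\mathbb E\{\Psi(D)\langle\nabla\chi_j,v\rangle\}.$$
Bound the left side from below using (5), and let $j\to\infty$. Since $v,\xi\in L^2(q)$, dominated convergence gives (10).

*Step 4: proof of (2).* Take $\Psi(u)=\mathbb ED-u$, so that $\psi=1$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\mathbb ED\le\sigma\sqrt{\mathbb EH}-\frac{\mathbb EH}{2\kappa}\le\frac\kappa2\sigma^2 .$$

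*Step 5: proof of (3).* Put $m=s+\ell\ge1$, and take $\Psi(u)=\min\{\ell,(m-u)_+\}$ and $\psi=\mathbf 1_{[s,m]}$. Since $|\Psi-\psi|\le\ell\,\mathbf 1_{(-\infty,m]}$, inequality (10) gives
$$s\,P(s\le D\le m)\le\ell\,\mathbb E\{|\xi|\mathbf 1_{D\le m}\}. \tag{11}$$

We estimate the right side with the inequality $u_+\le e^{u-1}$. By (7),
$$\mathbb E\{H\mathbf 1_{D\le m}\}\le4\kappa m+8\kappa\,\mathbb E\Big(\frac H{8\kappa}-\frac D2\Big)_+\le4\kappa m+\frac{8\kappa}e\le7\kappa m .$$
For $\lambda=1/(2\sqrt{\kappa m})$ we have $c_\lambda\le1$. Hence (6), used for $\pm\lambda$, gives $\mathbb E(\lambda|\xi|-\lambda^2H)_+\le2/e$. It follows that
$$\mathbb E\{|\xi|\mathbf 1_{D\le m}\}\le7\lambda\kappa m+\frac2{e\lambda}\le5\sqrt{\kappa m}.$$
By (11), the probability in (3) is at most $5\ell\sqrt{\kappa(s+\ell)}/s$. This implies (3) when $s\ge36\ell$. When $s<36\ell$, the right side of (3) exceeds $1$. ∎

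**Remark 1.** If the prior is standard Gaussian and the likelihood is log-concave in $z$, as in logistic or Poisson regression, we may take $\alpha=1$. If $q$ is a finite mixture of Gaussians whose covariances are all at least $\tau I$, we may take $\beta=1/\tau$. Indeed, $q(z)e^{|z|^2/(2\tau)}$ is then a sum of log-convex functions. So for these models $\kappa$ can be read off from the proposal.

### 3.2 Bounds Without Log-Concavity

We now allow the posterior to have several modes. We say that $\pi$ satisfies a log-Sobolev inequality with constant $C$ if $\operatorname{Ent}_\pi(f^2)\le2C\int|\nabla f|^2d\pi$ for all smooth $f$. Write $W_2$ for the quadratic Wasserstein distance, $\gamma_h=\mathcal N(0,hI)$, and $R_2(\nu\|\pi)=\log\int(d\nu/d\pi)^2d\pi$. We use three known facts.

- **(F1)** If $\mu$ is $a$-strongly log-concave, then $W_2^2(\nu,\mu)\le\frac2a\mathrm{KL}(\nu\|\mu)$ for all $\nu$ [25].
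- **(F2)** If $\pi$ has log-Sobolev constant $C$, then $\pi*\gamma_h$ has log-Sobolev constant $C+h$ [26].
- **(F3)** In the same setting, $R_2(\nu*\gamma_h\|\pi*\gamma_h)\le(1+h/C)^{-1/2}R_2(\nu\|\pi)$ for all $\nu$ [24,26].

For a density $r$, let $\mathrm{ELBO}(r)=\log\mathbb EX-\mathrm{KL}(r\|\pi)$.

**Theorem 2.** *Suppose that $\nabla^2V\preceq\beta I$ and $\nabla^2U\succeq-LI$, where $\beta>0$ and $L\ge0$. Then every density $r$ with finite second moment satisfies*
$$\mathrm{ELBO}(r)\le\mathrm{ELBO}(q)+\sigma^2+(L+\beta/2)\,W_2^2(q,r). \tag{12}$$
*Suppose also that $\pi$ has log-Sobolev constant $C$, and let $K=1+C(\beta+2L)$. Then*
$$\mathcal{JG}(-\log,X)\le(1+2K)\,\sigma^2, \tag{13}$$
*and for all $s>0$,*
$$P\big(s\le\log\mathbb EX-\log X\le s+1\big)\le30\sqrt{K/s}. \tag{14}$$

*Proof.* Put $t=\beta+2L$ and $Y=Z+t^{-1/2}G$, where $G$ is an independent standard Gaussian vector. Let $\bar q=q*\gamma_{1/t}$ and $\bar\pi=\pi*\gamma_{1/t}$. For $y\in\mathbb R^d$, define probability densities
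$$q_y(z)\propto q(z)e^{-t|z-y|^2/2},\qquad\pi_y(z)\propto\pi(z)e^{-t|z-y|^2/2}.$$
The Hessian of $-\log q_y$ is at most $2(\beta+L)I$, and that of $-\log\pi_y$ is at least $(\beta+L)I$. So Theorem 1 applies to every pair $(q_y,\pi_y)$ with $\kappa=2$.

The density $q_y$ is the law of $Z$ given $Y=y$, and
$$\log\frac{q_y(z)}{\pi_y(z)}=D(z)-\log\frac{\bar q(y)}{\bar\pi(y)}. \tag{15}$$
The chain rule for relative entropy and (2) therefore give
$$\mathrm{KL}(q\|\pi)=\mathrm{KL}(\bar q\|\bar\pi)+\Lambda,\qquad\Lambda:=\mathbb E\,\mathrm{KL}(q_Y\|\pi_Y)\le\mathbb E\operatorname{var}(D\mid Y)\le\sigma^2. \tag{16}$$

*Proof of (12).* Couple $Z$ optimally with $Z'\sim r$, independently of $G$. Compare the law of $(Z',Y)$ with the law under which $Z'\sim\pi$ and $Y\sim\mathcal N(Z',t^{-1}I)$. Data processing, the chain rule and convexity of relative entropy give
$$\mathrm{KL}(\bar q\|\bar\pi)\le\mathrm{KL}(r\|\pi)+\frac t2\,\mathbb E|Z-Z'|^2 .$$
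Together with (16), this is (12).

*Proof of (13).* The gradient of $\log(\bar q/\bar\pi)$ at $y$ is $t$ times the difference between the means of $q_y$ and $\pi_y$. By (F1), its squared norm is at most $2t^2\,\mathrm{KL}(q_y\|\pi_y)/(\beta+L)$. Hence, by (F2),
$$\mathrm{KL}(\bar q\|\bar\pi)\le\Big(C+\frac1t\Big)\frac{t^2}{\beta+L}\,\Lambda\le2K\Lambda .$$
Now apply (16).

*Proof of (14).* Let $A=\{s\le D\le s+1\}$, $p=q(A)$ and $u=s/K$. Suppose, for a contradiction, that $p>30/\sqrt u$. In particular, $u>900$.

Let $\nu=\pi(\cdot\mid A)$. By the definition of $A$, we have $\pi(A)\le e^{-s}$ and $q(\cdot\mid A)\le e\,\nu$. The measure $\bar\nu=\nu*\gamma_{1/t}$ has density $\pi_y(A)/\pi(A)$ with respect to $\bar\pi$. Moreover, $R_2(\nu\|\pi)=-\log\pi(A)$, and
$$\big(1+1/(tC)\big)^{-1/2}=(1-1/K)^{1/2}\le1-1/(2K).$$
Thus (F3) gives
$$\int\pi_y(A)\,d\bar\nu(y)\le\pi(A)^{1/(2K)}\le e^{-u/2}.$$
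Consequently, $\mathbb E\{\pi_Y(A)\mid Z\in A\}\le e^{1-u/2}$. By Markov's inequality,
$$\frac p2\le P\big(Z\in A,\ \pi_Y(A)\le2e^{1-u/2}\big)=\mathbb E\big\{q_Y(A)\,\mathbf 1_{\pi_Y(A)\le2e^{1-u/2}}\big\}.$$
So there is a point $y$ with $q_y(A)\ge p/2$ and $\pi_y(A)\le2e^{1-u/2}$.

By (15), the values of $\log(q_y/\pi_y)$ on $A$ lie in an interval $[s',s'+1]$. Then $q_y(A)\le e^{s'+1}\pi_y(A)$, and therefore
$$s'\ge\frac u2+\log\frac p4-2\ge\frac u2-\frac12\log u\ge0.49\,u .$$
Applying (3) to $(q_y,\pi_y)$ gives $p\le2q_y(A)\le12\sqrt{2/s'}<25/\sqrt u$. This contradicts our assumption. ∎

**Remark 2.** Inequality (12) needs no log-Sobolev inequality, so it applies to nonlinear decoders whenever $\nabla^2U$ is bounded below. It says that a small variance certifies near-optimality among all nearby proposals, whether or not they belong to the variational family. It is an analogue of the HWI inequality [25], with the variance in place of the Fisher information.

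### 3.3 Bounds for the Optimal Gaussian Proposal

When the proposal is the best Gaussian fit, no curvature constants are needed.

**Theorem 3.** *Suppose that $U$ is convex and that $q=\mathcal N(\mu,\Sigma)$ maximizes the ELBO among nondegenerate Gaussian densities. Let $\widetilde U(z)=U(\mu+\Sigma^{1/2}z)$, and let $G$ be a standard Gaussian vector. Then*
$$\mathcal{JG}(-\log,X)\le\frac32\,\sigma^2\le\frac14\,\mathbb E\|\nabla^3\widetilde U(G)\|_F^2 . \tag{17}$$

*Proof.* After an affine change of variables, $q=\gamma_1$. Put $g=V-U$, so that $\nabla^2g\preceq I$. If $g\notin L^2(\gamma_1)$, then both bounds in (17) are infinite, the second by the iterated Gaussian Poincaré inequality. Otherwise, write $g=\sum_{k\ge0}g_k$ for the Hermite expansion of $g$.

For a Gaussian density $r$ near $q$, we have $\mathrm{ELBO}(r)=\int g\,r-\mathrm{KL}(r\|q)$. The ratio $r/q$ is differentiable in $L^2(q)$ with respect to the parameters of $r$. Its derivatives at $r=q$ span the Hermite polynomials of degrees one and two. Since the last term has zero derivative at $r=q$, optimality gives $g_1=g_2=0$.

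The second inequality in (17) now follows from the identity $\mathbb E\|\nabla^3g\|_F^2=\sum_kk(k-1)(k-2)\|g_k\|_2^2$. For the first, we prove that
$$\log\mathbb Ee^g-\mathbb Eg\le\frac12\sum_{k\ge3}\frac k{k-2}\|g_k\|_2^2 . \tag{18}$$

We may assume that $\nabla g\in L^2(\gamma_1)$. Indeed, for $0<\rho<1$ the function $z\mapsto\mathbb Eg(\rho z+\sqrt{1-\rho^2}\,G)$ has this property. Its Hessian is at most $\rho^2I$, and its Hermite components are $\rho^kg_k$. Inequality (18) passes to the limit $\rho\to1$ by Fatou's lemma.

Since $\pi$ is log-concave, $\mathrm{KL}(\pi\|\gamma_1)$ is finite. By Föllmer's theorem (see [27]), there are a filtration $(\mathcal F_s)$, a Brownian motion $W$ in this filtration, and an adapted drift $u$ such that, with $J=\int_0^1u_s\,ds$,
$$W_1+J\sim\pi,\qquad\frac12\,\mathbb E\int_0^1|u_s|^2ds=\mathrm{KL}(\pi\|\gamma_1).$$
Thus $\log\mathbb Ee^g=\mathbb Eg(W_1+J)-\frac12\mathbb E\int_0^1|u_s|^2ds$. Using $\nabla^2g\preceq I$ and the identity $\int_0^1|u_s|^2ds-|J|^2=\int_0^1|u_s-J|^2ds$, we obtain
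$$\log\mathbb Ee^g-\mathbb Eg\le\mathbb E\langle\nabla g(W_1),J\rangle-\frac12\,\mathbb E\int_0^1|u_s-J|^2ds. \tag{19}$$

The martingale $M_s=\mathbb E\{\nabla g(W_1)\mid\mathcal F_s\}$ starts at $0$ and satisfies
$$m(s):=\mathbb E|M_s|^2=\sum_{k\ge3}k\,s^{k-1}\|g_k\|_2^2 .$$
For $s>0$, define the (non-adapted) process
$$N_s=M_s-\int_s^1\frac{1-r}r\,dM_r .$$
By the Itô isometry,
$$\mathbb E\int_0^1|N_s|^2ds=\int_0^1\Big(1-r+\frac{(1-r)^2}r\Big)dm(r)=\int_0^1\frac{1-r}{r}\,dm(r)=\sum_{k\ge3}\frac k{k-2}\|g_k\|_2^2 .$$

We have $\mathbb E\{N_s\mid\mathcal F_s\}=M_s$. Also $\int_0^1N_s\,ds=0$, since by the stochastic Fubini theorem both terms of $N_s$ integrate to $\int_0^1(1-r)\,dM_r$. Because $u$ is adapted,
$$\mathbb E\langle\nabla g(W_1),J\rangle=\mathbb E\int_0^1\langle M_s,u_s\rangle ds=\mathbb E\int_0^1\langle N_s,u_s-J\rangle ds .$$
Completing the square shows that the right side of (19) is at most $\frac12\mathbb E\int_0^1|N_s|^2ds$. This proves (18). ∎

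## 4 Applications

We first test the bounds on examples. We then derive confidence bounds for the log-likelihood and a tail inequality of independent interest.

### 4.1 Examples and Comparison With Earlier Bounds

**Sharpness.** Let $q=\mathcal N(0,1)$ and $\pi=\mathcal N(a,\kappa)$. As $a\to\infty$,
$$\mathcal{JG}(-\log,X)=\frac{a^2}{2\kappa}+O(1),\qquad\sigma^2=\frac{a^2}{\kappa^2}+O(1).$$
So the constant in (2) is optimal for every $\kappa\ge1$. By Chebyshev's inequality, the interval with $s=\mathbb ED-2\sigma$ and $\ell=4\sigma$ has probability at least $3/4$, while $\ell\sqrt{\kappa/s}\to4\sqrt2$. Hence (3) is optimal up to an absolute constant.

**Log-normal weights.** For $\kappa=1$ in this example, $X$ is log-normal and (2) is an equality. The bound of [2] equals $\sigma^2$. The upper bound of order $2k-1$ in [3] grows like $\exp(k(2k-1)\sigma^2)$ as $\sigma\to\infty$.

**Comparison with the gradient bound.** The log-Sobolev inequality gives $\mathcal{JG}(-\log,X)\le\mathbb E|\nabla D|^2/(2\alpha)$. This can be much weaker than (2). Take $q=\gamma_1$, $\omega=d^{1/4}$ and
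$$U(z)=\frac{|z|^2}2+\frac1{2\omega^2}\sum_{i=1}^d\cos(\omega z_i).$$
Then $\kappa=2$ and (2) bounds the gap by $1/4$, whereas the gradient bound is asymptotic to $\sqrt d/8$.

**Role of the assumptions.** Without a bound on $\nabla^2V$, the proposal can approximate $\pi$ conditioned on a set of measure $e^{-s}$. The weights are then almost constant, but the gap is close to $s$. Without a bound on $C$, take $q=\mathcal N(0,1)$, and let $U$ satisfy $|U''|\le1$, equal $z^2/2$ on a long interval, and have a deeper well outside that interval. Again the variance can be arbitrarily small while the gap stays large.

### 4.2 Log-Likelihood Estimation

Let $\Gamma=36\kappa$ under the assumptions of Theorem 1, and let $\Gamma=3600K$ under the assumptions of (14). In both cases,
$$P(s\le D\le s+\ell)\le\ell\sqrt{\Gamma/s}\qquad(s>0,\ \ell\ge1). \tag{20}$$
In the second case, this follows by covering the interval with $\lceil\ell\rceil\le2\ell$ unit intervals.

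Draw independent weights $X_1,\dots,X_N$, where $N\ge2$, and put
$$M=\max_i\log X_i,\qquad R=\max\Big\{1,\ M-\min_i\log X_i\Big\}.$$

**Theorem 4.** *With probability at least $1-(N+1)2^{-N}$,*
$$\log\mathbb EX\le M+4\Gamma R^2. \tag{21}$$
*Under the assumptions of Theorem 1, let $\overline X$ be the mean of $n$ further independent weights, and let $\delta\in(0,1)$. Then, with probability at least $1-(N+1)2^{-N}-\delta$,*
$$|\overline X-\mathbb EX|\le\frac4\delta\,e^{M+432\kappa R^2}\,n^{-1/(2\kappa+1)}. \tag{22}$$

*Proof.* Let $\mathcal A$ be the event that the law of $\log X$ gives mass at least $1/2$ to $[M-R,M]$. We bound its probability by Wilks's argument [28]. Write each $\log X_i$ as the quantile transform of a uniform variable on $[0,1]$. The mass of $[M-R,M]$ is at least the range of these $N$ uniform variables. That range is below $1/2$ with probability $(N+1)2^{-N}$. Hence $P(\mathcal A)\ge1-(N+1)2^{-N}$.

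Fix a sample in $\mathcal A$ and put $s=\log\mathbb EX-M$. If $s>0$, then (20) with $\ell=R$ gives $1/2\le R\sqrt{\Gamma/s}$. This proves (21).

For (22), let $p=1+1/(2\kappa)\le3/2$. The variable $X^p$ is the weight obtained by replacing $U$ with $pU-(p-1)V$. The Hessian of this function is at least
$$\big(p\alpha-(p-1)\kappa\alpha\big)I\succeq\frac\alpha2I .$$
So (20) holds for $X^p$ with $\Gamma=72\kappa$. On $\mathcal A$, the previous argument with $\ell=pR$ gives $\log\mathbb EX^p\le pM+288\kappa p^2R^2$. Therefore
$$\|X\|_p\le e^{M+432\kappa R^2}.$$

The von Bahr–Esseen inequality [29] states that $\mathbb E|\sum_i\eta_i|^p\le2\sum_i\mathbb E|\eta_i|^p$ for independent centered variables $\eta_i$ and $1\le p\le2$. It follows that
$$\mathbb E|\overline X-\mathbb EX|\le4\|X\|_p\,n^{1/p-1}=4\|X\|_p\,n^{-1/(2\kappa+1)}.$$
Markov's inequality completes the proof. ∎

**Two-sided bounds.** Markov's inequality also shows that $\log\mathbb EX\ge\log(\frac1N\sum_iX_i)-\log(1/\delta)$ with probability at least $1-\delta$ [6]. Together with (21), this gives a confidence interval that needs no gradients and no posterior samples.

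The width of this interval is also dimension-free. Since $\mathbb Ee^{-D}=1$, we have $\mathbb E|D|\le\mathcal{JG}(-\log,X)+1$. So, with probability at least $1-\delta$,
$$R\le N\big(\mathcal{JG}(-\log,X)+1\big)/\delta .$$
At a fixed confidence level, the width is therefore $O\big(\Gamma(1+\mathcal{JG}(-\log,X))^2\big)$.

**Convergence.** The right side of (22) is known once the first $N$ weights have been drawn, and it tends to zero as $n\to\infty$. Thus, for strongly log-concave posteriors, importance sampling has a computable error bound even when the weights have infinite variance.

### 4.3 Tail Bounds for Semi-Log-Convex Functions

Let $f>0$ satisfy $\int f\,d\gamma_1=1$ and $\nabla^2\log f\succeq-bI$. The theorem of Eldan, Lee and Lehec [17,18] improves Markov's inequality to
$$\gamma_1(f>\tau)\le\frac{c\max\{1,b\}}{\tau\sqrt{\log\tau}},$$
where $c$ is an absolute constant. Our results extend this beyond the Gaussian measure.

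**Corollary 1.** *Suppose that $-LI\preceq\nabla^2U\preceq LI$ and that $\pi$ has log-Sobolev constant $C$. Let $f>0$ be smooth, with $\int f\,d\pi=1$ and $\nabla^2\log f\succeq-bI$ for some $b\ge0$. Then, for all $\tau>1$,*
$$\pi(f>\tau)\le\frac{48\sqrt{1+C(b+3L)}}{\tau\sqrt{\log\tau}} .$$
*If $\nabla^2U\succeq\alpha I$ with $\alpha>0$, the numerator may be replaced by $10\sqrt{(L+b)/\alpha}$.*

*Proof.* Suppose first that $q=f\pi$ has a finite second moment. Then $D=\log f$, and we may take $\beta=L+b$. For $s=\log\tau$,
$$\pi(f>\tau)\le\sum_{j\ge0}e^{-s-j}\,q(s+j\le D\le s+j+1).$$
Apply (14) or (3) to each term and sum the geometric series.

In general, apply this to the normalization of $f(z)e^{-\eta|z|^2/2}$, with $b+\eta$ in place of $b$. Then let $\eta\to0$ and use Fatou's lemma. ∎

For the standard Gaussian measure the numerator is $10\sqrt{1+b}$, which improves the linear dependence on $b$ in [18].

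## 5 Conclusions

Under curvature and log-Sobolev assumptions, a large variational gap forces the log-weights to be widely spread. We proved this as a variance inequality and as an anti-concentration inequality, both free of the dimension. The second turns a constant number of likelihood evaluations into a rigorous upper bound on the log-likelihood. For Gaussian variational inference with a log-concave posterior, the log-likelihood always lies between $\mathrm{ELBO}$ and $\mathrm{ELBO}+\frac32\operatorname{var}(\log X)$.

**Limitations.** The confidence bounds require a known value of $\kappa$ or $K$. For deep decoders the log-Sobolev constant is usually unknown and may be very large, which leaves only the local guarantee (12). The constants in Theorem 4 are conservative, and (22) may require a very large sample. We prove convergence only for strongly log-concave posteriors, and we do not know whether the constant $3/2$ in Theorem 3 is optimal. The work is theoretical and includes no experiments.
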